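# Near-Linear Time Approximation Schemes for the Symmetric Quadratic Knapsack Problem with Applications to Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract** We give four deterministic fully polynomial-time approximation schemes for the symmetric quadratic knapsack problem with non-negative integer coefficients. They need neither convexity nor an initial approximate solution. Two of them are strongly polynomial and perform $O(n^2/\varepsilon)$ and $O(n\varepsilon^{-5/2}\log^7 n)$ arithmetic operations. The other two perform $\widetilde O(n^{3/2}/\varepsilon)$ and $\widetilde O(n+\varepsilon^{-3})$ operations, where the hidden factors are polylogarithmic in $n$, $1/\varepsilon$ and the coefficients. The earlier bounds for this problem are of order at least $n^4/\varepsilon^2$. We deduce faster schemes for minimizing the total weighted completion time on a single machine with one non-availability interval or one maintenance period.

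**Keywords** Quadratic knapsack · Half-product · Single machine scheduling · Availability constraints · FPTAS

## 1 Introduction

This paper is concerned with the time needed to approximate the Boolean program

$$
\begin{aligned}
\text{Minimize}\quad & Z(x)=\sum_{1\le i<j\le n}\alpha_i\beta_j\bigl(x_ix_j+(1-x_i)(1-x_j)\bigr)+\sum_{j=1}^n\bigl(\mu_jx_j+\nu_j(1-x_j)\bigr)+\Gamma\\
\text{Subject to}\quad & \sum_{j=1}^n\alpha_jx_j\le A,\qquad x\in\{0,1\}^n,
\end{aligned}\tag{1}
$$

in which all data are non-negative integers. Kellerer and Strusevich [16] introduced it as the *Symmetric Quadratic Knapsack Problem*, or problem (SQKP). We call $\alpha_j$ the weight of item $j$.

The problem owes much of its interest to scheduling; see the survey [17]. Suppose that $n$ jobs with positive integer processing times $p_j$ and weights $w_j$ share one machine, and that $\sum w_jC_j$ is to be minimized, where $C_j$ is the completion time of job $j$. The machine is unavailable during an interval $[s,t]$ with integer endpoints and length $\Delta$. An interrupted job is restarted in problem $1|h(1),N\text{-}res|\sum w_jC_j$ and resumed in problem $1|h(1),Res|\sum w_jC_j$. In problem $1|C_{MP}\le d|\sum w_jC_j$, the interval is a maintenance period that may be placed freely but must end by time $d$.

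These problems are NP-hard. A *fully polynomial-time approximation scheme* (FPTAS) finds a feasible solution of value at most $1+\varepsilon$ times the optimum, in time polynomial in the input length and $1/\varepsilon$. As in [16], we count arithmetic operations, comparisons and roundings at unit cost. A scheme is *strongly polynomial* if this count is bounded by a polynomial in $n$ and $1/\varepsilon$ alone.

The main theorem of [16] is an FPTAS for problem (SQKP) with running time $O(T(n)+n^4/\varepsilon^2)$. It assumes that an upper bound within a constant factor of the optimum can be found in time $T(n)$. Xu [21] removes the assumption and obtains $O(n^4\log\log n+n^4/\varepsilon^2)$, which is the best bound we know for the general problem.

Faster schemes exist for related problems. Kacem and Mahjoub [14] achieve $O(n^2/\varepsilon^2)$ for the non-resumable scheduling problem. Erel and Ghosh [11] achieve $O(n^2/\varepsilon)$ for the unconstrained half-product. Kellerer and Strusevich [18] achieve the same bound for the positive convex half-product with a knapsack constraint, whose objective has no terms $(1-x_i)(1-x_j)$.

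For the linear knapsack problem, Chan [6] gives a randomized $\widetilde O(n^{3/2}/\varepsilon)$ scheme, and the bound $\widetilde O(n+\varepsilon^{-2})$ is reached in [8, 19]. Chen et al. [9] have recently replaced the exponent 2 by that of $(\min,+)$-convolution. These schemes reorder the items freely, whereas the objective in (1) depends on their order.

Put
$$\Lambda=\Bigl\lceil\log\Bigl(2+n+A+\Gamma+\sum_j(\alpha_j+\beta_j+\mu_j+\nu_j)\Bigr)\Bigr\rceil,$$
where $\log$ is the binary logarithm. From now on, $\widetilde O$ hides factors polynomial in $\Lambda$ and $\log(1/\varepsilon)$. We prove the following bounds for every instance of (1). All four schemes are deterministic and respect the capacity exactly.

| Result | Running time | Strongly polynomial |
|---|---|---|
| Theorem 1 | $O(n^2/\varepsilon)$ | yes |
| Theorem 2 | $O(n\varepsilon^{-5/2}\log^7n)$ | yes |
| Theorem 3 | $\widetilde O(n^{3/2}/\varepsilon)$ | no |
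| Theorem 4 | $\widetilde O(n+\varepsilon^{-3})$ | no |

Theorem 1 improves on [16, 21] by a factor of $n^2/\varepsilon$. In Theorems 2 and 4 the dependence on $n$ is optimal up to logarithmic factors. Theorems 1 and 4 together give $\widetilde O(n/\varepsilon^2)$ for all $n$ and $\varepsilon$.

Section 2 develops the four schemes. Sections 3 and 4 treat the scheduling problems, and Section 5 lists open questions.

## 2 Symmetric Quadratic Knapsack Problem

We assume that $n\ge2$ and $0<\varepsilon\le1$. Fix an optimal solution $x^*$ of value $Z^*$. Starred quantities refer to $x^*$. The zero vector is feasible, and each algorithm returns it if it finds no other solution.

### 2.1 Dynamic Programming

We use the recursion for half-products; see [3, 11]. Its values can be far larger than $Z^*$. However, the symmetry of (1) confines the relevant values to two known intervals of length $2Z^*$. This fact, Lemma 1 below, strengthens Lemma 1 of [16].

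Define
$$A_k=\sum_{j\le k}\alpha_j,\quad B_k=\sum_{j>k}\beta_j,\quad R_k=\sum_{j>k}(\alpha_jB_j+\nu_j),\quad \gamma_k=\alpha_kB_k+\beta_kA_{k-1}+\nu_k-\mu_k .$$
Formula (1) defines $Z$ on the whole cube $[0,1]^n$. For $x$ in the cube, let
$$y_k=\sum_{j\le k}\alpha_jx_j,\quad \tilde y_k=A_k-y_k,\quad m_k=\min\{y_k,\tilde y_k\},\quad g_k=Z(x_1,\dots,x_k,0,\dots,0).$$
Let $z_k$ be the sum of $\Gamma$ and all terms of $Z$ that involve only $x_1,\dots,x_k$. Then $g_n=z_n=Z(x)$, and

$$g_k=g_{k-1}+x_k(2\beta_ky_{k-1}-\gamma_k),\tag{2}$$
$$g_k=z_k+B_k\tilde y_k+R_k,\tag{3}$$
$$z_k-z_{k-1}=x_k(\beta_ky_{k-1}+\mu_k)+(1-x_k)(\beta_k\tilde y_{k-1}+\nu_k)\ge\beta_km_{k-1}.\tag{4}$$

Let $W_k(U)$ be the set of numbers within distance $U$ of $R_k$ or of $R_k+A_kB_k$.

**Lemma 1** *If $x\in[0,1]^n$ and $Z(x)\le U$, then for every $k$*
$$z_k+B_km_k\le U,\qquad \sum_{i=1}^nB_i(m_i-m_{i-1})\le U,\qquad g_k\in W_k(U).$$

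*Proof* The sequence $m_k$ is non-decreasing, so (4) gives $Z(x)-z_k\ge B_km_k$. The sum in the second inequality equals $\sum_j\beta_jm_{j-1}$, which is at most $Z(x)$ by (4). Finally, (3) gives $g_k=R_k+z_k+B_km_k$ if $m_k=\tilde y_k$, and $g_k=R_k+A_kB_k+z_k-B_km_k$ otherwise. □

For a *segment* $I=(l,r]=\{l+1,\dots,r\}$, write $\alpha(I)=A_r-A_l$ and $\beta(I)=B_l-B_r$. Put
$$H_I(y,x)=\sum_{j\in I}x_j\Bigl(2\beta_j\Bigl(y+\sum_{l<i<j}\alpha_ix_i\Bigr)-\gamma_j\Bigr).$$
Thus $g_r-g_l=H_I(y_l,x)$. The function $H_I$ is affine in $y$, with slope $2\sum_{j\in I}\beta_jx_j\in[0,2\beta(I)]$.

A *state* is a pair $(y,g)$. A list of states *covers* $(y',g')$ *with error* $E$ if it contains a state with $y\le y'$ and $g\le g'+E$.

A *window* $W$ is a union of at most four closed intervals, and $|W|$ denotes its total length. We *trim* a list with window $W$ and step $\eta$ as follows. Raise each $g$ to the least point of $W$ that is at least $g$, deleting the state if there is no such point. Then round $g$ up to a multiple of $\eta$, and keep one state of least $y$ for each value of $g$.

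Trimming leaves $O(1+|W|/\eta)$ states. Its time is linear in this bound and in the length of the list. The definition gives the following property.

**(T)** If a list covers $(y',g')$ with error $E$, and $g'+E\in W$, then the trimmed list covers $(y',g')$ with error $E+\eta$.

**Algorithm DP$(U,\eta)$**

1. Store the state $(0,Z(0))$.
2. For $k=1,\dots,n$ do the following.
   - (a) For each stored state $(y,g)$, also store $(y+\alpha_k,\ g+2\beta_ky-\gamma_k)$.
   - (b) Trim the list with the shifted window $W_k(U)+(k-1)\eta$ and step $\eta$.
3. Among the final states with $y\le A$, take one of least $g$ and recover its solution by backtracking.

**Lemma 2** *Algorithm DP$(U,\eta)$ returns a feasible solution in $O(n+nU/\eta)$ time. If $Z^*\le U$, its value is at most $Z^*+n\eta$.*

*Proof* Every list has $O(1+U/\eta)$ states. By (2), each state $(y,g)$ of iteration $k$ comes from a Boolean prefix with $y_k=y$ and $g_k\le g$.

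Let $Z^*\le U$, and suppose that the list covers $(y^*_{k-1},g^*_{k-1})$ with error $(k-1)\eta$. The increment in (2) is non-decreasing in $y_{k-1}$. Hence, after Step 2(a), the list covers $(y^*_k,g^*_k)$ with the same error. By Lemma 1 and (T), the error after Step 2(b) is $k\eta$. The case $k=n$ proves the lemma. □

### 2.2 FPTAS with Quadratic Running Time

Algorithm DP can supply its own bounds on $Z^*$. Polynomially related bounds were first found by Xu [21]. Narrowing such bounds by tests of increasing accuracy is a known device; see [12].

**Lemma 3** *In $O(n\log^2n)$ time one can find either a feasible solution of value zero, or integers $L$ and $U$ with $0<L\le Z^*\le U=O(n^3L)$. In further $O(n^2)$ time the ratio of the bounds can be reduced to at most 8.*

*Proof* If $Z^*=0$, then DP$(0,1/(2n))$ finds a solution of value zero, because all values are integers. So let $Z^*>0$.

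The value $Z(x^*)$ is a sum of at most $n^2$ non-zero terms. Its largest term $c^*$ therefore satisfies $c^*\le Z^*\le n^2c^*$. This term is one of the positive products $uv$, where $u\in\{1,\alpha_1,\dots,\alpha_n\}$ and $v$ is one of the numbers $\beta_j,\mu_j,\nu_j,\Gamma$. Once the factors are sorted, the products form an implicit $O(n)\times O(n)$ matrix with sorted rows and columns. An entry of given rank in such a matrix can be found in $O(n\log n)$ time [13].

Say that a product $c$ *passes* if DP$(n^2c,n^2c)$ returns a solution of value at most $(n+1)n^2c$. The test takes $O(n)$ time, and every $c\ge c^*$ passes. Binary search on the ranks finds a passing product $c$ whose predecessor either fails or does not exist. Then $c\le c^*$, and we take $L=c$ and $U=(n+1)n^2c$.

While $U>8L$, run DP$(2L,U/(4n))$. If the value returned is at most $U/2$, halve $U$. Otherwise Lemma 2 shows that $Z^*>2L$, and we double $L$. Each round halves $U/L$ and takes $O(n+n^2L/U)$ time, so the total is $O(n^2)$. □

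**Theorem 1** *Problem (SQKP) admits an FPTAS with running time $O(n^2/\varepsilon)$.*

*Proof* Find bounds with $U\le8L$ and run DP$(U,\varepsilon L/n)$. □

In the rest of Section 2 we are given a positive integer $U\ge Z^*$ with $O(\Lambda)$ bits, and we seek a feasible solution of value at most $Z^*+\varepsilon U$. The time bounds and the feasibility of the output will hold even if $U<Z^*$. An FPTAS then follows from the first part of Lemma 3: try the $O(\log n)$ values $U=L,2L,4L,\dots$ with accuracy $\varepsilon/2$, and keep the best solution.

### 2.3 Strongly Polynomial FPTAS with Near-Linear Dependence on $n$

We now merge lists along a binary tree, as is done for the linear problem in [6]. Here the cost of a segment depends on the weight packed before it, so each node needs lists for several values of that weight.

Put $q=\lceil\varepsilon^{-1/2}\rceil$, and split the items into $\lceil n/q\rceil$ segments of at most $q$ items each. Make these segments the leaves of a balanced binary tree, in which an inner node is the union of its two children. Leaves have height 1, and the root has height $h=O(\log n)$. Let $\theta=\varepsilon/(36h)$, so that $(1+3\theta)^h\le1+\varepsilon/6$.

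In this subsection the *scales* are the numbers $S=2^iU/n\le12U$ with $i=0,1,\dots$. The *keys* of a node $I=(l,r]$ at scale $S$ are those of the numbers
$$i\theta S/\beta(I),\qquad A_l-i\theta S/\beta(I),\qquad i=0,1,\dots,\lceil1/\theta\rceil,$$
that lie in $[0,A_l]$. If $\beta(I)=0$, the only key is $A_l$. For $k\in I$, let $V_{l,k}(S)$ be the set of numbers within distance $6S$ of one of the four centers
$$R_k-R_l+e'B_k(A_k-A_l)-eA_l(B_l-B_k),\qquad e,e'\in\{0,1\}.\tag{5}$$

We compute a list $\mathcal L(I,S,\bar y)$ for every node, scale and key. For $y\in[0,A_l]$, let $\mathcal Q(I,y)$ be the union over all scales $S$ of the lists $\mathcal L(I,S,\bar y)$, where $\bar y$ is the least key at scale $S$ with $\bar y\ge y$.

**Algorithm Tree**

1. For a leaf $I=(l,r]$, start $\mathcal L(I,S,\bar y)$ with the state $(0,0)$. For $k=l+1,\dots,r$, store with each state $(a,c)$ the state $(a+\alpha_k,\ c+2\beta_k(\bar y+a)-\gamma_k)$, and trim with window $V_{l,k}(S)$ and step $\theta S/q$.
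2. For an inner node $I=(l,r]$ with left child $I_1$ and right child $I_2$, form all states $(a+a',c+c')$ with $(a,c)\in\mathcal Q(I_1,\bar y)$ and $(a',c')\in\mathcal Q(I_2,\bar y+a)$. Trim them with window $V_{l,r}(S)$ and step $\theta S$ to obtain $\mathcal L(I,S,\bar y)$.
3. In $\mathcal Q((0,n],0)$, take a state with $a\le A$ and least $c$, and recover its solution.

By induction and the monotonicity of $H_I$, each $(a,c)\in\mathcal Q(I,y)$ comes from a Boolean vector $x$ on $I$ of weight $a$ with $H_I(y,x)\le c$. We charge the errors to the quantity
$$\phi(I)=z_r^*-z_l^*+\sum_{k\in I}B_k(m_k^*-m_{k-1}^*)+|I|U/n .$$
It is additive over adjacent segments, and $\phi((0,n])\le3U$ by Lemma 1.

**Lemma 4** *Let the node $I=(l,r]$ have height $t$. Let $D\ge0$ and $0\le y\le\min\{A_l,y_l^*+D\}$, and put $\psi=\phi(I)+\beta(I)D$. If $(1+3\theta)^t\psi\le6U$, then $\mathcal Q(I,y)$ covers $(y_r^*-y_l^*,\ g_r^*-g_l^*)$ with error $2(1+3\theta)^t\psi-2\phi(I)$.*

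*Proof* By (4), $\beta(I)m_l^*\le\phi(I)$. By (3), for $k\in I$,
$$g_k^*-g_l^*=R_k-R_l+(z_k^*-z_l^*)+B_k(\tilde y_k^*-\tilde y_l^*)-(B_l-B_k)\tilde y_l^* .$$
Whichever of $y^*$ and $\tilde y^*$ is smaller at $k$ has grown by at most $m_k^*-m_l^*$ since $l$. Hence $\tilde y_k^*-\tilde y_l^*$ is within $m_k^*-m_l^*$ of $0$ or of $A_k-A_l$. Also, $\tilde y_l^*$ is within $m_l^*$ of $0$ or of $A_l$. It follows that $g_k^*-g_l^*$ is within $2\phi(I)$ of one of the centers (5).

Take the scale with $\psi\le S<2\psi$. By the preceding paragraph, property (T) applies to the windows $V_{l,k}(S)$ whenever the error lies in $[0,4S]$. All errors below lie in this range.

If $\beta(I)>0$, the point $\min\{A_l,y_l^*+D\}$ is within $m_l^*+D\le S/\beta(I)$ of $0$ or of $A_l$. Therefore the least key $\bar y\ge y$ satisfies $\bar y\le y_l^*+D'$, where $D'=D+\theta S/\beta(I)$. If $\beta(I)=0$, take $D'=A_l$. In both cases
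$$\psi':=\phi(I)+\beta(I)D'\le(1+2\theta)\psi .$$

At a leaf, follow the decisions of $x^*$ as in Lemma 2. Item $k$ adds at most $2\beta_kD'+\theta S/q$ to the error, so the final error is at most $2\psi'-2\phi(I)+\theta S$.

At an inner node, apply the lemma inductively to $I_1$, with $\bar y$ and $D'$. The covering state $(a,c)$ weighs no more than $x^*$ does on $I_1$. So the lemma also applies to $I_2$, with $\bar y+a$ and $D'$. The values of $\psi$ for the two children add up to $\psi'$.

In either case the error after trimming is at most
$$2(1+3\theta)^{t-1}\psi'-2\phi(I)+\theta S\le2(1+3\theta)^t\psi-2\phi(I).\qquad\square$$

**Theorem 2** *Problem (SQKP) admits an FPTAS with running time $O(n\varepsilon^{-5/2}\log^7n)$.*

*Proof* At the root, Lemma 4 with $D=0$ gives an error of at most $2(\varepsilon/6)\cdot3U=\varepsilon U$.

Each node has $O(\theta^{-1}\log n)$ lists, and each $\mathcal Q(I,y)$ has $O(\theta^{-1}\log n)$ states. The leaves take $O(nq\theta^{-2}\log n)$ time in total. There are fewer than $n/q$ inner nodes, and each takes $O(\theta^{-3}\log^3n)$ time. Thus each of the $O(\log n)$ values of $U$ costs $O(n\varepsilon^{-5/2}\log^6n)$. □

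### 2.4 FPTAS Based on Convex Hulls

A convex curve can be approximated by chords with an error that is quadratic in the mesh; see, e.g., [20]. Our lists are not convex. We show that a logarithmic barrier for the capacity nevertheless allows us to replace them by local convex hulls.

For $1/\xi$ a positive integer, the *$\xi$-grid* consists of the numbers $2^i(1+j\xi)$, where $i,j$ are integers and $0\le j<1/\xi$. Consecutive grid points differ by a factor of at most $1+\xi$. We use the following fact.

**(C)** If a monotone convex function on an interval has all absolute slopes in $[\lambda,(1+\xi)\lambda]$, then its chord exceeds it by at most $\xi$ times its total change.

Indeed, the slopes of the chord and of the function differ by at most $\xi\lambda$, while the total change is at least $\lambda$ times the length of the interval.

Put $\tau=\varepsilon U/(\Lambda+1)$ and $\xi=1/\lceil\sqrt n\rceil$.

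**Algorithm Hull**

Run Algorithm DP with Step 2(b) replaced by the following steps. No value is rounded.

1. Delete the states with $y>A$ or $g\notin W_k(2U)$. Split the others into strips $i\tau/2\le g<(i+1)\tau/2$, with $i$ an integer.
2. In strip $i$, represent a state by the point $(y,u)$, where $u=t^2$ and $t=g/\tau-(i-1)/2\in[1/2,1)$. Keep only the vertices of the strictly decreasing part of the lower convex hull of these points. This chain may be a single vertex.
3. Delete simultaneously all inner vertices of the chain that meet two conditions. First, the absolute slopes of both incident edges lie in the same half-open interval between consecutive points of the $\xi$-grid. Second, the vertex and both of its neighbors have the same value of $\lfloor u/\xi\rfloor$.

For a feasible Boolean $x$, define $F(x)=Z(x)-\tau\ln(A+1-y_n)$.

**Lemma 5** *Let $x$ be feasible, and suppose that its state $(y_k,g_k)$ is present after Step 1 in iteration $k$. Then the prefix $x_1,\dots,x_k$ can be replaced by the prefix of a state that survives Step 3, so that the new vector $x'$ is feasible and $F(x')\le F(x)+\tau/n$.*

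*Proof* Let $(y,t^2)$ represent the state of $x$. By (C), the chord between two consecutive surviving vertices lies at most $\xi^2$ above the hull. Hence there are surviving points $(y^{(i)},t_i^2)$, $i=1,2$, in the same strip, and multipliers $\lambda_i\ge0$ with sum 1, such that
$$\sum\lambda_iy^{(i)}\le y,\qquad \sum\lambda_it_i^2\le t^2+\xi^2\le(t+\xi^2)^2 .$$
The function $\exp\sqrt u$ is increasing and concave on $[1/4,1]$. Therefore $\sum\lambda_i\exp t_i\le\exp(t+\xi^2)$.

Fix the suffix of $x$. Put $b=\sum_{j>k}\beta_jx_j$ and $T=A+1-\sum_{j>k}\alpha_jx_j$. As the prefix varies within the strip, $\exp(-F/\tau)$ is a positive constant times $\varphi(y)/\exp t$, where
$$\varphi(y)=\exp(-2by/\tau)\max\{0,T-y\}.$$
Since weights are integers, $\varphi$ vanishes exactly for the prefixes that give an infeasible vector. It is convex and non-increasing, being the product of two non-negative functions with these properties. Consequently
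$$\max_i\frac{\varphi(y^{(i)})}{\exp t_i}\ \ge\ \frac{\sum\lambda_i\varphi(y^{(i)})}{\sum\lambda_i\exp t_i}\ \ge\ \exp(-\xi^2)\,\frac{\varphi(y)}{\exp t}\ >0 .$$
Take logarithms and use $\xi^2\le1/n$. □

**Theorem 3** *Problem (SQKP) admits an FPTAS with running time $\widetilde O(n^{3/2}/\varepsilon)$.*

*Proof* We claim that after iteration $k$ some stored prefix extends to a feasible $x$ with $F(x)\le Z^*+k\tau/n$. For $k=0$, take $x^*$. Any such $x$ satisfies
$$Z(x)\le Z^*+\tau+\tau\ln(A+1)\le Z^*+\varepsilon U\le2U .$$
By Lemma 1 its next state survives Step 1, and Lemma 5 completes the induction. The case $k=n$ gives the required accuracy.

There are $O(\Lambda/\varepsilon)$ strips. Since $y$ and $g$ are integers, the absolute slopes of each chain lie in $[1/(\tau A),1]$. Both the slope and $u$ are monotone along a chain, so Step 3 leaves $O(\Lambda/\xi)$ of its vertices. Each iteration thus handles $O(\Lambda^2\sqrt n/\varepsilon)$ states, and the hulls are found by sorting and scanning. □

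### 2.5 FPTAS Based on Blocks

The last scheme divides the items into $\widetilde O(1/\varepsilon)$ parts on which the objective is almost linear. Certain variables are allowed to be fractional, which makes the transitions convex. After preprocessing, a part can then be handled in $\widetilde O(\varepsilon^{-2})$ time, whatever its length. The fractional variables are rounded once, at the end.

We use two published results.

**(F1)** The $(\min,+)$-convolution of an arbitrary sequence and a convex sequence, both of length $N$, can be computed with minimizing indices in $O(N)$ time [2]. See [6, 15] for convex convolutions in knapsack algorithms.

**(F2)** A set of $N$ affine functions of two variables can be preprocessed deterministically in $N\log^{O(1)}N$ time so that, given a point and $k\le N$, the $k$ functions smallest at that point are reported in $k\log^{O(1)}N$ time. This is the $k$-lowest-planes query of [5], with the deterministic construction of [7].

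In this subsection, $\theta\le1/16$ is the largest power of $1/2$ with
$$C\Lambda\theta\log(1/\theta)\le\varepsilon,\tag{6}$$
where $C$ is a sufficiently large absolute constant. The constants hidden in the error estimates do not depend on $C$. Note that $1/\theta=\widetilde O(1/\varepsilon)$.

#### 2.5.1 Linearization

The *size* of item $j$ is
$$\omega_j=\alpha_jB_j+\beta_jA_{j-1}+\mu_j+\nu_j .$$
On the cube, $|\partial Z/\partial x_j|\le\omega_j$. Items of size zero do not affect $Z$, so we set their variables to zero and remove them.

A segment $I=(l,r]$ is *light* if $\alpha(I)\le\theta A_l$ and $\beta(I)\le\theta B_r$. From left to right, repeatedly cut off a longest non-empty light segment, called a *block*. If there is none, cut off a *single item*. Across any two consecutive parts, $A_k$ grows or $B_k$ falls by a factor of more than $1+\theta$, possibly from or to zero. Hence there are $K=O(\Lambda/\theta)$ parts.

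If $i<j$ both lie in blocks, then $\beta_j\le\theta B_i$ and $\alpha_i\le\theta A_{j-1}$. Thus
$$\alpha_i\beta_j\le\theta\min\{\omega_i,\omega_j\}.\tag{7}$$
Likewise, for an item $j$ of a block $I$,
$$\alpha_j\beta(I)+\beta_j\alpha(I)\le\theta\omega_j.\tag{8}$$

Fix a block $I=(l,r]$ and a *mode* $e\in\{0,1\}$. The mode is a guess of the value of $x_j$ that carries most of the weight among the first $r$ items. Define the interval
$$J_e=\{y\in[0,A_l]:\ B_r|y-eA_l|\le3U\}.$$
Its length satisfies $\beta(I)|J_e|\le3\theta U$.

Write $\ell_j(1)=\mu_j$ and $\ell_j(0)=\nu_j$. Split $\omega_j$ into the two summands
$$\kappa_j(e)=\beta_jA_{j-1}+\ell_j(e),\qquad \kappa_j(1-e)=\alpha_jB_j+\ell_j(1-e).$$
The *default* $x_j^e\in\{0,1\}$ is a value that minimizes $\kappa_j$. We describe a vector on $I$ by its *deviations* $d_j\in[0,1]$, where $x_j=x_j^e+\sigma_jd_j$ and $\sigma_j=1-2x_j^e$.

**Lemma 6** *For each block $I=(l,r]$, choose $e=1$ if $y_r^*\ge A_r/2$, and $e=0$ otherwise. Put $D_I=\sum_{j\in I}\omega_jd_j^*$. Then $B_r|y_l^*-eA_l|\le U$ and $D_I\le8U$. Moreover, $\sum_ID_I=O(\Lambda U)$.*

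*Proof* The items $j\le r$ with $x_j^*\ne e$ have total weight $m_r^*$, and $B_rm_r^*\le U$. This gives the first claim. It also shows that those of them that lie in $I$ weigh at most $m_r^*-m_l^*$.

Let $j\in I$. If $x_j^*=e$, then (4) gives $\kappa_j(x_j^*)\le z_j^*-z_{j-1}^*+\beta_jm_r^*$. Otherwise it gives $\kappa_j(x_j^*)\le z_j^*-z_{j-1}^*+\alpha_j(B_r+\beta(I))$. The choice of the default ensures that $\omega_jd_j^*\le2\kappa_j(x_j^*)$. Since $\beta(I)m_r^*\le\theta U$, summation yields
$$D_I\le2\bigl(z_r^*-z_l^*+B_r(m_r^*-m_l^*)+2\theta U\bigr).$$
By Lemma 1, $D_I\le8U$ and $\sum_ID_I\le4U+4K\theta U$. □

Let $c_j(y)$ be the derivative $\partial H_I/\partial x_j$ at $(y,x^e)$. It is affine in $y$ with slope $2\beta_j$, and $|c_j(y)|\le\omega_j$ on $[0,A_l]$. Define the *price* of item $j$ as
$$\pi_j(y)=\sigma_jc_j(y)+5\theta\omega_j .$$
On $J_e$, the price has absolute value at most $2\omega_j$ and varies by at most $6\theta U$.

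Expand $H_I(y,\cdot)$ around $x^e$. By (8), the quadratic remainder is at most $2\theta\sum\omega_jd_j$ in absolute value. Since $x_j(1-x_j)\le d_j$, we obtain, with all sums taken over $I$,
$$H_I(y,x)+3\theta\sum\omega_jx_j(1-x_j)\ \le\ H_I(y,x^e)+\sum\pi_j(y)d_j\ \le\ H_I(y,x)+7\theta\sum\omega_jd_j.\tag{9}$$

The *scales* are now $\theta U,2\theta U,4\theta U,\dots,8U$. The *class* of an item is the least scale that is at least its size, if there is one. Items of class $\theta U$ are *small*.

For a given block and mode, a *bucket* is a maximal set of items with the same class $\omega>\theta U$, the same $\sigma_j$, and the same value of $\lfloor\pi_j(eA_l)/(\theta U)\rfloor$. There are $O(\omega/(\theta U))$ buckets of class $\omega$. At any $y\in J_e$, the prices within a bucket differ by at most $7\theta U$.

#### 2.5.2 Fractional Solutions

A vector, or a prefix that consists of whole parts, is *admissible* if its single items have Boolean values and each block has a mode $e$ such that:

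- $y_l\in J_e$;
- the variables of each bucket have an integer sum;
- every item of the block with a fractional value is small or lies in a bucket.

Put $\hat g_k=g_k+3\theta\sum_{j\le k}\omega_jx_j(1-x_j)$ and $\hat Z=\hat g_n$. The added term permits pipage rounding in the manner of Ageev and Sviridenko [1].

**Lemma 7** *Given an admissible $x$ with $\hat Z(x)\le2U$, one can find in $\widetilde O(n)$ time a Boolean vector of no greater weight and of value at most $\hat Z(x)+O(\theta U)$.*

*Proof* An *elementary direction* is either the unit vector of a fractional small item, or the difference of the unit vectors of two fractional items in one bucket.

Suppose that there are two linearly independent elementary directions. Take a non-zero combination $v$ of them with $\sum\alpha_jv_j=0$. It has at most four non-zero entries. By (7), $2\alpha_i\beta_j|v_iv_j|\le\theta(\omega_iv_i^2+\omega_jv_j^2)$ for $i<j$. Hence the quadratic coefficient of $\hat Z$ along $v$ satisfies
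$$2\sum_{i<j}\alpha_i\beta_jv_iv_j-3\theta\sum_j\omega_jv_j^2\le0 .$$
Choose the sign of $v$ so that the directional derivative of $\hat Z$ is non-positive, and move along $v$ until another variable becomes Boolean. Throughout the move, $\hat Z$ is non-increasing, while the total weight and all bucket sums are constant.

At most $n$ such moves occur. Each takes $O(\log n)$ time if the partial sums of $\alpha_jx_j$ and $\beta_jx_j$ are kept in balanced trees.

If a fractional variable remains, there are two cases. In the first, it belongs to a small item and is the only fractional variable. We set it to zero, which costs at most $\theta U$.

In the second, exactly two fractional variables $x_i,x_j$ remain. They lie in one bucket of a block $(l,r]$ with mode $e$, and $x_i+x_j=1$. We claim that $B_r|y_l-eA_l|\le6U$. This is trivial if $B_rA_l\le6U$. Otherwise, the quantity was at most $3U$ initially and has changed continuously. If it had ever equalled $4U$, we would have had $B_lm_l>2U$. This contradicts Lemma 1, since $Z\le\hat Z\le2U$ throughout.

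The claim and (8) now give
$$\partial Z/\partial x_j=c_j(eA_l)+2\alpha_jb+O(\theta U),\qquad b=\sum_{k>r}\beta_kx_k\ge0,$$
and the same formula holds for $i$. Both remain valid as $x_i$ and $x_j$ vary. Also $|c_i(eA_l)-c_j(eA_l)|=O(\theta U)$, because the items share a bucket. Name the items so that $\alpha_j\le\alpha_i$, and move to $x_j=1$, $x_i=0$. The weight does not grow, and $Z$ grows by at most $O(\theta U)$. □

#### 2.5.3 Convex Transitions

Fix a block and a mode. Put $N=8/\theta$, and let $\bar y$ be one of the $N+1$ equally spaced points of $J_e$, endpoints included. For a deviation vector $d$, put
$$a(d)=\sum\sigma_j\alpha_jd_j,\qquad \pi(d)=\sum\pi_j(\bar y)d_j .$$
A *profile* of a set $X$ of deviation vectors is a convex piecewise linear function $f$ on a closed interval with two properties.

(i) Each $a$ in the interval equals $a(d)$ for some $d\in X$ with $\pi(d)\le f(a)$.

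(ii) For each $d\in X$ there is an $a\le a(d)$ with $f(a)\le\pi(d)+O(\theta\log(1/\theta))\sum\omega_jd_j$.

**Lemma 8** *After $\widetilde O(|I|+\theta^{-2})$ preprocessing time for the block and mode, the following can be computed for any of the points $\bar y$.*

(a) *A profile of the set of all deviation vectors supported on the small items, in $\widetilde O(1/\theta)$ time.*

(b) *For a bucket $Q$ of class $\omega$ and $k_0\le|Q|$, profiles of the sets $X_k=\{d\in[0,1]^Q:\sum d_j=k\}$, $k=1,\dots,k_0$, in total time $\widetilde O(k_0U/\omega)$.*

*Proof* (a) The small items with $\alpha_j=0$ contribute the constant $\sum\min\{0,\pi_j(\bar y)\}$. This is a piecewise linear function of $\bar y$, which we prepare by sorting its breakpoints.

Group the other small items by the sign $\sigma=\sigma_j$ and by the power of two $\rho$ with $\rho/2<\omega_j/\alpha_j\le\rho$. There are $O(\Lambda)$ groups. Number the points of $J_e$ from the left by $t=0,\dots,N$. At point $t$,
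$$\frac{\pi_j(\bar y)}{\theta\rho\alpha_j}=u_j+\sigma v_j\frac tN,\qquad\text{where } |u_j|\le2/\theta,\quad 0\le v_j\le2/\theta .$$
Let $v_{ji}$, $0\le i<\log N$, be the binary digits of $\lfloor v_j\rfloor$. The integer
$$q_j(t)=\lfloor u_j\rfloor+\sigma\sum_iv_{ji}\lfloor2^it/N\rfloor$$
differs from $u_j+\sigma v_jt/N$ by at most $\log N+2$.

In each group we tabulate, for all $t$ and $q$, the total weight of the items with $q_j(t)=q$. We use the recursion behind Brady's fast Radon transform [4]. For $0\le v<N/2^i$ and $0\le t\le2^i$, let $T_i(v,t,q)$ be the total weight of the items with
$$\lfloor v_j/2^i\rfloor=v,\qquad \lfloor u_j\rfloor+\sigma\sum_{i'<i}v_{ji'}\lfloor t/2^{i-i'}\rfloor=q .$$
One scan of the items gives $T_0$. With $t'=\lfloor t/2\rfloor$, we have
$$T_{i+1}(v,t,q)=T_i(2v,t',q)+T_i(2v+1,t',q-\sigma t').$$
Entries vanish for $|q|>2N$, so each table has size $O(N^2)$. The totals we need are $T_{\log N}(0,t,q)$.

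Given $t$, replace each price by $\theta\rho\alpha_j(q_j(t)+\log N+2)$. This raises it by an amount between $0$ and $O(\theta\omega_j\log N)$. Items of one group with the same $q_j(t)$ now have the same price per unit weight, so they act as one divisible item. There are $\widetilde O(N)$ such merged items. Sorting them by slope gives the least modified price as a convex function of $a(d)$. This function, plus the constant above, is a profile.

(b) Preprocess each bucket by (F2), for the functions $(y,\lambda)\mapsto\pi_j(y)+\lambda\sigma_j\alpha_j$. Put $\xi=\omega/(8U)$. Let $\lambda$ run through a shortest stretch of the $\xi$-grid that spans $[\theta\omega/(A_n+1),\,5\omega]$. This gives $\widetilde O(U/\omega)$ values.

For each $\lambda$, report the $k_0$ smallest functions at $(\bar y,\lambda)$, sort them, and form prefix sums. For every $k\le k_0$ this yields a point $(a(d),\pi(d))$ that minimizes $\pi(d)+\lambda a(d)$ over $X_k$. For fixed $k$, these points lie on the lower boundary of the convex set $\{(a(d),\pi(d)):d\in X_k\}$. Let $f$ interpolate them linearly. Then $f$ is convex and satisfies (i).

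It remains to check (ii). The largest $\lambda$ gives a point of least weight, because weights are integers and prices differ by at most $4\omega$. Between consecutive points, (C) bounds the error by $\xi\cdot7k\theta U\le k\theta\omega$. To the right of the last point, the price can fall by at most $A_n$ times the least $\lambda$, which is at most $\theta\omega$. Since $k\omega\le2\sum\omega_jd_j$, property (ii) follows. □

To *add* a profile $f$ to a list, with an interval $W$ as window and step $\eta$, we first trim the list. Then, for each multiple $i\eta$ within distance $\eta$ of $W$, we output the state
$$\bigl(\min\{y+a:\ (y,g)\text{ is in the trimmed list},\ g+f(a)\le i\eta\},\ i\eta\bigr),$$
provided that the minimum exists.

The sequence $\min\{a:f(a)\le i\eta\}$ is convex in $i$. By (F1), the work after trimming is therefore $\widetilde O(1+|W|/\eta)$, plus the time to read $f$. Suppose that the list covers $(y',g')$, and let $d\in X$. Then the output covers $(y'+a(d),g'+\pi(d))$, and the error grows by at most $2\eta$ plus the error in (ii). As in (T), this requires that the target costs plus their errors lie in $W$.

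#### 2.5.4 FPTAS

**Algorithm Block**

1. Form the parts, and preprocess both modes of every block. Store the state $(0,Z(0))$.
2. Process the parts $I=(l,r]$ in order. For a single item, perform Step 2(a) of Algorithm DP. For a block, perform Step 3. In both cases, then trim with window $W_r(2U)$ and step $\theta^2U$.
3. Delete each state that another state covers with error zero. For each mode $e$ and scale $S$, cut $J_e$ into $8U/S$ equal cells. Group the states with $y\in J_e$ into *boxes*, according to their cell and the value $\lfloor g/S\rfloor$. For each non-empty box, let $\bar y$ be the right end of its cell and $\bar g$ one of its $g$-values. Process a copy of the box as follows, always with the window $W$ of all numbers within $4S$ of $\bar g+H_I(\bar y,x^e)$.
   - (a) Translate the states by $\bigl(\sum_{j\in I}\alpha_jx_j^e,\ H_I(\bar y,x^e)\bigr)$. Add the profile of the small items with step $\theta S$.
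   - (b) For $\omega=2\theta U,4\theta U,\dots,S$, trim with step $\theta\omega$, and then perform (c) for each bucket $Q$ of class $\omega$ in turn.
   - (c) For each $k$ with $1\le k\le\min\{|Q|,2S/\omega\}$, add the profile of $X_k$ to the current list with step $2^{\lfloor\log k\rfloor}\theta\omega$, and set the output aside. Then unite these outputs with the current list, keeping one state of least $y$ for each value of $g$.

   The new list is the union of the results over all modes, scales and boxes.
4. Among the final states with $y\le A$, take one of least $g$. If $g\le2U$, recover its vector and round it by Lemma 7.

**Lemma 9** *Every state $(y,g)$ stored at the end of a part $(l,r]$ comes from an admissible prefix with $y_r=y$ and $\hat g_r\le g$. The final list covers $(y_n^*,Z^*)$ with error $O(\Lambda\theta\log(1/\theta)U)$.*

*Proof* The first claim follows by induction from property (i), the left inequality in (9), and the fact that $y\le\bar y$ for each state of a box.

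For the second claim, we bound the error added by each part. We may assume inductively that the accumulated error is at most $U$, since (6) makes the total obtained below smaller than $U$. By Lemma 1 and (T), each trimming in Step 2 then adds $\theta^2U$. A single item adds nothing else.

Consider a block $I=(l,r]$. Let $(y,g)$ be a state that survives the deletion in Step 3 and covers $(y_l^*,g_l^*)$ with error $E\le U$. Let $e$ be the mode chosen in Lemma 6.

We first show that $y\in J_e$. Extend the prefix of this state by the suffix of $x^*$ to a vector $x'$, and put $b=\sum_{j>l}\beta_jx_j^*$. Then
$$(y_l^*-y)(B_l-b)\le(A_l-y)(B_l-b)\le Z(x')\le Z^*+E-2b(y_l^*-y).$$
The middle inequality keeps only the terms $\alpha_i\beta_j(1-x'_i)(1-x'_j)$ with $i\le l<j$. The last one uses the slope of $H_{(l,n]}$. It follows that $0\le B_l(y_l^*-y)\le2U$. Together with Lemma 6, this gives $y\in J_e$.

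Let $S$ be the least scale with $S\ge D_I$, and consider the box that contains $(y,g)$ for this mode and scale. Every item with $d_j^*=1$ has class at most $S$, and a bucket of class $\omega$ contains at most $2S/\omega$ such items. We can therefore follow $d^*$ through Steps 3(a)–(c), starting from the translate of $(y,g)$. The errors are as follows.

- The small items contribute $O(\theta\log(1/\theta)S)$.
- The trimmings in Step 3(b) contribute $\sum\theta\omega\le2\theta S$.
- A bucket with no deviating item contributes nothing.
- A bucket with $k\ge1$ deviating items contributes $O(\theta\log(1/\theta)k\omega)$, and the numbers $k\omega$ add up to at most $2S$.

Their total is $O(\theta\log(1/\theta)S)$, which is at most $S$ by (6). Moreover, $|g-\bar g|\le S$, and every partial sum of $\sum\pi_j(\bar y)d_j^*$ has absolute value at most $2S$. So the target costs plus their errors always lie in $W$.

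By (9) and the choice of the cells,
$$H_I(\bar y,x^e)+\pi(d^*)\le H_I(\bar y,x^*)+7\theta S\le H_I(y_l^*,x^*)+8\theta S .$$
Here we used $y\le y_l^*$ and $2\beta(I)(\bar y-y)\le6\theta U\cdot S/(8U)$. Hence the new list covers $(y_r^*,g_r^*)$ with error $E+O(\theta\log(1/\theta)S)$.

Finally, $S\le2D_I+\theta U$. Summing over the parts, and using Lemma 6 and $K=O(\Lambda/\theta)$, gives the stated bound. □

**Theorem 4** *Problem (SQKP) admits an FPTAS with running time $\widetilde O(n+\varepsilon^{-3})$.*

*Proof* By Lemmas 7 and 9 and by (6), Algorithm Block returns a feasible Boolean solution of value at most $Z^*+\varepsilon U$. It remains to bound the time.

Step 1 takes $\widetilde O(n+K\theta^{-2})$ time. Every list that enters a part has $O(\theta^{-2})$ states.

Fix a block, a mode and a scale $S$. After the deletion in Step 3, $g$ decreases as $y$ increases. There are $O(U/S)$ cells and $O(U/S)$ possible values of $\lfloor g/S\rfloor$, and both change monotonically along the list. So only $O(U/S)$ boxes are non-empty.

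Consider one box and one bucket of class $\omega$. By Lemma 8, the profiles take $\widetilde O(SU/\omega^2)$ time, which is $\widetilde O(S/(\theta\omega))$ because $\omega\ge\theta U$. The current list has $O(S/(\theta\omega))$ states, and we trim a copy of it only once for each of the $O(\log(1/\theta))$ distinct steps. The convolutions take
$$\sum_{k\le2S/\omega}\widetilde O\Bigl(\frac S{k\theta\omega}\Bigr)=\widetilde O\Bigl(\frac S{\theta\omega}\Bigr)$$
time.

There are $O(\omega/(\theta U))$ buckets of class $\omega$, and $O(\log(1/\theta))$ classes. Thus a box takes $\widetilde O(S/(\theta^2U))$ time, apart from reading its states. This bound includes Step 3(a), since $S\ge\theta U$. Summing over boxes, scales and modes gives $\widetilde O(\theta^{-2})$ time per block.

In Step 4, backtracking visits one box per block. The vector in property (i) is recovered by repeating the construction of the profile and scanning its items. The total time is therefore $\widetilde O(n+K\theta^{-2})=\widetilde O(n+\varepsilon^{-3})$. □

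## 3 Scheduling with a Fixed Non-Availability Interval

### 3.1 Non-Resumable Scenario

Number the jobs in non-decreasing order of $p_j/w_j$, and let $x_j=1$ mean that job $j$ completes by time $s$. It is shown in [16, Sect. 3.1] that problem $1|h(1),N\text{-}res|\sum w_jC_j$ is then the instance of (1) with
$$\alpha_j=p_j,\quad\beta_j=w_j,\quad\mu_j=0,\quad\nu_j=tw_j,\quad A=s,\quad\Gamma=\sum p_jw_j .$$
The reduction takes $O(n\log n)$ time, which gives the following statement.

**Corollary 1** *Each of the bounds in Theorems 1–4 holds for problem $1|h(1),N\text{-}res|\sum w_jC_j$.*

In particular, the bound $O(n^2/\varepsilon^2)$ of [14] drops to $O(n^2/\varepsilon)$.

### 3.2 Resumable Scenario

We reduce this scenario to the previous one by guessing approximately when the interrupted job starts. Guessing of this kind is standard; compare Epstein et al. [10], who give schemes for both scenarios. For $0\le s'\le s$, let $P(s')$ be the non-resumable problem with the interval $[s',s'+\Delta]$.

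**Corollary 2** *Problem $1|h(1),Res|\sum w_jC_j$ admits FPTASs with running times $O(n^2/\varepsilon^2)$, $O(n\varepsilon^{-7/2}\log^7n)$, $\widetilde O(n^{3/2}/\varepsilon^2)$ and $\widetilde O(n/\varepsilon+\varepsilon^{-4})$.*

*Proof* For a job sequence, let $P_j$ be the total processing time up to and including job $j$. In the resumable schedule without idle time, $C_j=P_j$ if $P_j\le s$, and $C_j=P_j+\Delta$ otherwise. No schedule for $P(s')$ with the same sequence completes any job earlier. Hence every solution of $P(s')$ yields a resumable schedule of no greater value.

Conversely, take an optimal resumable schedule, and let $u$ be the total length of the jobs that complete by time $s$. Put $M=\lceil1/\varepsilon\rceil$. One of the numbers $s'=\lfloor is/M\rfloor$, $i=0,\dots,M$, satisfies $u\le s'\le u+\varepsilon s$. In $P(s')$, process these jobs before the interval and the others after it, in the same order. The first group is unaffected. Each other job is delayed by $s'-u\le\varepsilon s\le\varepsilon C_j$.

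Applying Corollary 1 to these $M+1$ problems therefore gives the ratio $(1+\varepsilon)^2$. It remains to replace $\varepsilon$ by $\varepsilon/3$. □

The corresponding bound in [16] is $O(n^6/\varepsilon^3)$.

## 4 Scheduling with a Floating Maintenance Period

Lemma 4 of [16] states that problem $1|C_{MP}\le d|\sum w_jC_j$ is equivalent to the resumable problem with the interval $[d-\Delta,d]$. The two problems have the same optimum. A resumable schedule is converted by moving the maintenance period in front of the interrupted job, which changes no completion time.

**Corollary 3** *Each of the bounds in Corollary 2 holds for problem $1|C_{MP}\le d|\sum w_jC_j$.*

## 5 Conclusion

For fixed accuracy, problem (SQKP) can be approximated with a number of operations that is near-linear in $n$ and independent of the coefficients. If polylogarithmic dependence on the coefficients is allowed, the time drops to $\widetilde O(n+\varepsilon^{-3})$.

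We have not shown that the exponents of $1/\varepsilon$ are optimal. It remains open whether problem (SQKP) admits a scheme with running time $\widetilde O(n+\varepsilon^{-2})$ or $\widetilde O(n/\varepsilon)$. It would also be useful to remove the dependence on the coefficients in Theorem 3, and the extra factor $1/\varepsilon$ in Corollary 2.
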